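# A Short Consistency Proof for Nearest-Neighbor Conditional Mutual Information Estimation with Mixed Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied researchers often need to measure conditional dependence in data that are partly discrete and partly continuous. Mesner and Shalizi proposed a nearest-neighbor estimator of conditional mutual information for such data and stated that it is consistent. This paper gives a short proof that treats discrete and continuous points, with or without ties, by one argument. One correction is unavoidable, because the original statement is false: we construct a density that meets all its hypotheses and has $I(X;Y|Z)=0$, while the expected estimate tends to infinity. We add the hypothesis that $I(X;Z)$ or $I(Y;Z)$ is finite, and we remove the hypotheses that the density ratio is bounded and the atoms nowhere dense. For unconditional mutual information the added hypothesis is automatic. We also show that the variance vanishes for every distribution whenever $k/n\to0$.

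## 1 Introduction

Whether two variables remain dependent once a third is known is a basic question in causal inference. Conditional mutual information (CMI) answers it without a parametric model, and reduces to mutual information (MI) when the third variable is constant. Mesner and Shalizi [1] gave a nearest-neighbor estimator of both that accepts any mixture of discrete and continuous variables. Their main theorem says that it is asymptotically unbiased. The proof divides the sample space into three parts and draws on nine auxiliary results.

In this paper we replace that argument with two maximal inequalities. The first compares neighbor counts with probabilities at all radii at once, which makes ties and the randomness of the radius irrelevant. The second gives an integrable bound on the logarithm of a ratio of probabilities, again at all radii. Dominated convergence then finishes the proof.

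We do not prove the theorem of [1] exactly as printed, since Theorem 3.3 below refutes it. We prove it with one hypothesis added, one weakened and one dropped, and with a stronger conclusion. That proof consists of Appendix A and the three lemmas of Appendix D. Appendices B and C treat the variance and the counterexample, and are not needed for it.

## 2 Background

### 2.1 Information for General Distributions

Let $W=(X,Y,Z)$ have law $P$ on $\mathbb R^d$, with categorical coordinates coded by indicators. We write $\|\cdot\|$ for the $\ell_\infty$ norm and $B(w,r)$ for its closed balls. For a group $S$ of variables, such as $XZ$, let $w_S$ be the corresponding part of $w$, and put
$$P_S(w,r)=P\{v:\|v_S-w_S\|\le r\}.$$

**Definition 2.1.** Let $f=dP_{XY|Z}/d(P_{X|Z}\times P_{Y|Z})$, so that
$$P(dx\,dy\,dz)=f(x,y,z)\,P_{X|Z=z}(dx)\,P_{YZ}(dy\,dz).\tag{1}$$
Then $I(X;Y|Z)=\mathbb E\log f(W)$, with the value $\infty$ if no such $f$ exists. For constant $Z$ this is $I(X;Y)$.

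Since $P\{f<e^{-t}\}\le e^{-t}$, the information is finite exactly when $\log f(W)$ is integrable. It is nonnegative by Jensen's inequality.

### 2.2 Estimators for Continuous Variables

#### 2.2.1 Kozachenko and Leonenko

Kozachenko and Leonenko (KL) [2] estimated differential entropy from nearest-neighbor distances. Biau and Devroye [3], Jiao, Gao and Han [4], and Devroye and Györfi [5] analyze this estimator by separating a distribution-free term from a ratio of ball measures, and they control the ratio with maximal functions. Their method is the closest precedent for ours, and we follow its outline. The additional issue here is that one random radius is used in four spaces, each of which may have ties.

#### 2.2.2 Kraskov, Stögbauer and Grassberger; Frenzel and Pompe

Kraskov, Stögbauer and Grassberger (KSG) [6] estimated MI by choosing a radius in the joint space and counting points within it in the marginal spaces. Frenzel and Pompe (FP) [7] did the same for CMI. The KSG estimator is consistent under regularity conditions on the density [8], but it resolves strong dependence only in very large samples [9], [10]. Our counterexample exploits this weakness.

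### 2.3 Estimators for Mixed Variables

#### 2.3.1 Gao, Kannan, Oh and Viswanath

Gao, Kannan, Oh and Viswanath (GKOV) [11] adapted the KSG estimator to laws with atoms. Rahimzamani, Asnani, Viswanath and Kannan (RAVK) [12] extended it to a family of divergences that includes CMI. Both papers assume finitely many atoms, and both argue separately at discrete and continuous points.

#### 2.3.2 Mesner and Shalizi

Let $W_1,\dots,W_n$ be independent with law $P$, and let $1\le k<n$. Let $\rho_i$ be the $k$th smallest of the distances $\|W_j-W_i\|$, $j\ne i$, and set
$$n_{S,i}=\#\{j\ne i:\|(W_j)_S-(W_i)_S\|\le\rho_i\}.$$
Every such count is at least $k$. Let $\phi_i$ be the digamma function $\psi$ if $n_{XYZ,i}=k$, and $\log$ otherwise. The estimator of Mesner and Shalizi (MS) is
$$\hat I_n=\max\Big\{\frac1n\sum_{i=1}^n\xi_i,\,0\Big\},\qquad
\xi_i=\phi_i(n_{XYZ,i})-\phi_i(n_{XZ,i})-\phi_i(n_{YZ,i})+\phi_i(n_{Z,i}).\tag{2}$$
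For constant $Z$, MS use $n$ in place of $n_{Z,i}=n-1$. This changes the estimate by at most $1/(n-1)$.

Their main result [1, Theorem 3.1] asserts that $\mathbb E\hat I_n\to I(X;Y|Z)$ under three hypotheses:

- $k\to\infty$ and $k/n\to0$;
- $f$ is bounded;
- the atoms of $P$ form a countable, nowhere dense set.

Their variance theorem [1, Theorem 3.2] rests on a bound of order $(k\log n)^2/n$. Popescu, Gerhardus and Runge [13] derive guarantees for a variant from these results. We know of no other proof of them.

## 3 Analysis of the Estimator

Replacing the counts in (2) by probabilities gives
$$L(w,r)=\log\frac{P_{XYZ}(w,r)\,P_Z(w,r)}{P_{XZ}(w,r)\,P_{YZ}(w,r)}.$$
The first step of Appendix A shows that, for every law and all $1\le k<n$,
$$\big\|\xi_1-L(W_1,\rho_1)\big\|_{L^2}\le\frac{16}{\sqrt k}.\tag{3}$$
Consistency is therefore a question about $L$. It follows once we know that
$$\lim_{r\downarrow0}L(W,r)=\log f(W)\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E\sup_{r>0}|L(W,r)|<\infty.\tag{4}$$
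We obtain (4) by splitting $L$ according to the chain rule $I(X;Y|Z)=I(X;Y,Z)-I(X;Z)$.

### 3.1 Consistency

**Theorem 3.1.** *Let $P$ be any law on $\mathbb R^d$, and suppose that*

1. *$k=k_n\to\infty$ and $k/n\to0$;*
2. *$I(X;Y|Z)<\infty$;*
3. *$I(X;Z)<\infty$ or $I(Y;Z)<\infty$.*

*Then $\mathbb E|\hat I_n-I(X;Y|Z)|\to0$. In particular, $\mathbb E\hat I_n\to I(X;Y|Z)$.*

Appendix A gives the proof. Assumption 2 holds when $f$ is bounded, and assumption 3 holds when $Z$ is constant. For MI, then, the theorem contains the whole of the MS statement.

**Theorem 3.2.** *There is a constant $C_d$ such that, for every law on $\mathbb R^d$ and all $1\le k<n$,*
$$\operatorname{Var}\hat I_n\le C_d\sqrt{k/n}\,\big(1+\log(n/k)\big)^2.$$
*Hence $\operatorname{Var}\hat I_n\to0$ whenever $k/n\to0$.*

Appendix B gives the proof. For small $k$ this rate is weaker than the one in [1], but it covers fixed $k$ and every sequence allowed in Theorem 3.1. Adding squared bias and variance gives the following.

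**Corollary 1.** *Under the assumptions of Theorem 3.1, $\hat I_n\to I(X;Y|Z)$ in mean square.*

Assumption 3 cannot be omitted.

**Theorem 3.3.** *Let $J$ be any discrete random variable with entropy $H(J)=\infty$. There are real random variables $X,Y,Z$ such that*

1. *$(X,Y,Z)$ has a Lebesgue density on $\mathbb R^3$;*
2. *each of $X,Y,Z$ determines $J$, and they are independent given $J$, so that $f\equiv1$ and $I(X;Y|Z)=0$;*
3. *$\mathbb E\hat I_n\to\infty$ for every sequence with $k\to\infty$ and $k/n\to0$.*

Appendix C gives the proof. This law is nonsingular, has no atoms and has bounded $f$, so it refutes [1, Theorem 3.1]. The argument there fails at [1, Lemma E.9], which infers $e^L\le C$ from $f\le C$. Here $f\equiv1$ while $L$ is unbounded. For a law with a density, the FP and RAVK local estimates differ from $\xi_i$ by $O(1/k)$. Their means therefore diverge as well, which refutes the CMI case of [12, Theorem 1].

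Any law with property 2 has $I(X;Z)=I(Y;Z)=H(J)$. Theorems 3.1 and 3.3 thus show that, in this family, the distribution of $J$ guarantees consistency if and only if assumption 3 holds. The assumption is not necessary for each individual law: when $X=Y=Z$, the estimate is always $0$.

## 4 Examples

Assumption 3 holds if any one of $X,Y,Z$ is discrete with finite entropy. This covers all four simulations in [1], where $Z$ is geometric, binomial or Poisson. The fourth has a correlated Gaussian component, so its $f$ is unbounded and it lies outside the original statement.

Assumption 3 also holds if $(X,Z)$ has a bounded density and finite second moments. Indeed, $I(X;Z)$ is at most the Kullback–Leibler divergence of $P_{XZ}$ from a standard Gaussian, and that divergence is then finite.

A singular example shows simply what goes wrong otherwise. Let $Z$ be uniform on $(0,1)$ and $X=Y=2Z$, so that $f\equiv1$. Then $L(w,r)=\log[P_Z(w,r)/P_Z(w,r/2)]$, which lies in $[0,\log2]$ and equals $\log2$ for small $r$. By (3), under assumption 1 the estimate tends to $\log2$, although the CMI is $0$.

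## 5 Conclusion

For every law, the MS local estimate is within $16/\sqrt k$ in $L^2$ of a logarithmic ratio of ball probabilities. Atoms and ties need no separate treatment. The obstruction to consistency lies in the ratio itself, and it can arise at finite CMI only when $X$ and $Y$ both share infinite information with $Z$. We have not examined the concentration inequality or the high-dimensional limit in [1].

## Appendix A: Proof of Theorem 3.1

**Step 1: proof of (3).** Condition on $W_1=w$ and fix $S$. The distances $\|(W_j)_S-w_S\|$, $j\ge2$, are independent with distribution function $P_S(w,\cdot)$, and $n_{S,1}\ge k$ of them are at most $\rho_1$. Lemma D.1 is uniform in the radius and in the choice of $\psi$ or $\log$, so
$$\big\|\phi_1(n_{S,1})-\psi(n)-\log P_S(W_1,\rho_1)\big\|_{L^2}\le4/\sqrt k.$$
In particular, $P_S(W_1,\rho_1)>0$ almost surely. Add the four terms with the signs in (2). The copies of $\psi(n)$ cancel, and (3) follows.

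**Step 2: proof of (4).** By symmetry assume $I(X;Z)<\infty$, and let $h=dP_{XZ}/d(P_X\times P_Z)$. Then $P_{X|Z=z}(dx)=h(x,z)P_X(dx)$ for almost every $z$, so (1) gives $dP/d(P_X\times P_{YZ})=fh$. Both $\log h$ and $\log(fh)$ are $P$-integrable, by assumptions 2 and 3. Write
$$L(w,r)=\log\frac{P_{XYZ}(w,r)}{P_X(w,r)P_{YZ}(w,r)}-\log\frac{P_{XZ}(w,r)}{P_X(w,r)P_Z(w,r)}.$$
An $\ell_\infty$ ball is a product of balls, so each denominator is the mass of a ball under a product measure. By Lemma D.3, the two terms have integrable suprema in absolute value, and they converge almost surely to $\log(fh)$ and $\log h$. This proves (4).

**Step 3: the limit.** For $0<\eta\le\infty$ put
$$\omega_\eta=\sup_{0<r<\eta}|L(W_1,r)-\log f(W_1)|.$$
By (4), $\omega_\infty$ is integrable and $\mathbb E\omega_\eta\to0$ as $\eta\downarrow0$. When $\rho_1=0$, right-continuity gives $L(W_1,0)=\lim_{r\downarrow0}L(W_1,r)$. So for each finite $\eta>0$,
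$$\mathbb E|L(W_1,\rho_1)-\log f(W_1)|\le\mathbb E\omega_\eta+\mathbb E[\omega_\infty;\ \rho_1\ge\eta].$$
Almost surely $B(W_1,\eta/2)$ has positive mass, so it contains a positive limiting fraction of the sample. Since $k/n\to0$, we get $\mathbb P(\rho_1\ge\eta)\to0$. Let $n\to\infty$ and then $\eta\downarrow0$. Together with (3), this gives $\mathbb E|\xi_1-\log f(W_1)|\to0$.

Finally, write $I=I(X;Y|Z)$. Since $I\ge0$, taking the positive part in (2) cannot increase the error. By exchangeability,
$$\mathbb E|\hat I_n-I|\le\mathbb E|\xi_1-\log f(W_1)|+\mathbb E\Big|\frac1n\sum_{i=1}^n\log f(W_i)-I\Big|.$$
The last term tends to $0$ by the $L^1$ law of large numbers. ∎

## Appendix B: Proof of Theorem 3.2

Put $\varepsilon=\sqrt{k/n}$ and $b=1+\log(n/k)$. Below, $S$ ranges over $XYZ,XZ,YZ,Z$, and implied constants depend only on $d$.

The local estimate $\xi_i$ is the difference of $\phi_i(n_{Z,i})-\phi_i(n_{YZ,i})$ and $\phi_i(n_{XZ,i})-\phi_i(n_{XYZ,i})$. Both lie in $[0,b]$, so $|\xi_i|\le b$. We may therefore assume $\varepsilon\le1/8$. Taking a positive part does not increase variance, so it suffices to show that $\operatorname{Var}(n^{-1}\sum_i\xi_i)=O(b^2\varepsilon)$.

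Define
$$r_S(w)=\min\{r\ge0:P_S(w,r)\ge\varepsilon\},\qquad A_w=\bigcup_S\{v:\|v_S-w_S\|<r_S(w)\}.$$
Then $r_S\le r_{XYZ}$, and for all $w$ and $v$,
$$P(A_w)\le4\varepsilon\le\tfrac12,\qquad P\{w:v\in A_w\}\le2^{d+2}\varepsilon.\tag{5}$$

The first bound is immediate. The second is Stone's cone argument [14]. Fix $S$ and a closed orthant with vertex $v_S$. Let $E$ be the set of $w$ with $w_S$ in this orthant and $\|w_S-v_S\|<r_S(w)$. For $w\in E$, property (6) of Appendix D gives
$$P\{u\in E:\|u_S-v_S\|\le\|w_S-v_S\|\}\le P_S(w,\|w_S-v_S\|)<\varepsilon.$$
As $E$ is a countable increasing union of such sets, $P(E)\le\varepsilon$. Now sum over orthants and over $S$.

**Step 1: localization.** Write $r_S=r_S(W_1)$, and define
$$T_S=\begin{cases}\phi_1(n_{S,1})&\text{if }\rho_1<r_S,\\ \psi(n)+\log P_S\big(W_1,\min\{\rho_1,r_{XYZ}\}\big)&\text{otherwise.}\end{cases}$$
Let $\Phi_1$ be $T_{XYZ}-T_{XZ}-T_{YZ}+T_Z$, truncated to $[-b,b]$. Given $W_1$, the other sample points in $A_{W_1}$ determine $\min\{\rho_1,r_{XYZ}\}$. When $\rho_1<r_S$, they also determine $\phi_1$ and $n_{S,1}$. Hence they determine $\Phi_1$.

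Let $K=\lfloor n\varepsilon/4\rfloor$. Since $n\varepsilon=k/\varepsilon$, we have $K\ge2k$ and $1/K\le8\varepsilon$. Let $G$ be the event that, for each $S$, at least $K$ other sample points are within distance $r_S$ of $W_1$ in the coordinates $S$. Given $W_1$, each of these counts is binomial with mean at least $(n-1)\varepsilon\ge2K$. Chebyshev's inequality gives $\mathbb P(G^c)\le8/K$.

On $G$ we have $\rho_1\le r_{XYZ}$, and $\rho_1\ge r_S$ implies $n_{S,1}\ge K$. So on $G$, Lemma D.1 with $K$ in place of $k$ bounds each $|T_S-\phi_1(n_{S,1})|$. Therefore
$$\mathbb E(\xi_1-\Phi_1)^2\le256/K+4b^2\,\mathbb P(G^c)=O(b^2\varepsilon).$$
Define each $\Phi_i$ in the same way. It remains to bound the variance of their average, which is at most $b^2/n+|\operatorname{Cov}(\Phi_1,\Phi_2)|$. Here $1/n\le\varepsilon$.

**Step 2: decoupling.** Let $\Psi_w$ be the result of applying the rule for $\Phi_1$ at the point $w$, with the same $n$ and $k$, to those of $W_3,\dots,W_n$ that lie in $A_w$. Then $\Phi_1=\Psi_{W_1}$ unless $W_2\in A_{W_1}$, an event of probability at most $4\varepsilon$. The same holds with 1 and 2 exchanged.

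Given $W_3,\dots,W_n$, the variables $\Psi_{W_1}$ and $\Psi_{W_2}$ are independent with common mean $\bar\Psi=\int\Psi_w\,dP(w)$. Hence
$$\operatorname{Cov}(\Phi_1,\Phi_2)=\operatorname{Var}\bar\Psi+O(b^2\varepsilon).$$

**Step 3: averaging.** By (5), each observation is used by few of the $\Psi_w$. We exploit this in the spirit of the revealment bound of Schramm and Steif [15]. For $3\le j\le n$ let
$$D_{j,w}=\mathbb E[\Psi_w|W_3,\dots,W_j]-\mathbb E[\Psi_w|W_3,\dots,W_{j-1}].$$
Fix $W_3,\dots,W_{j-1}$, and let $\mathbb E'$ integrate over $W_j$. Then $D_{j,w}$ has mean zero and takes a single value $c_w$ when $W_j\notin A_w$. That event has probability at least $1/2$, so $c_w^2\le2\mathbb E'D_{j,w}^2$ and $\mathbb E'(D_{j,w}-c_w)^2\le3\mathbb E'D_{j,w}^2$.

Subtracting a constant from a centered variable increases its second moment. Using this, then Cauchy–Schwarz on the set $\{w:W_j\in A_w\}$, and then (5), we get
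$$\mathbb E'\Big(\int D_{j,w}\,dP(w)\Big)^2\le\mathbb E'\Big(\int(D_{j,w}-c_w)\,dP(w)\Big)^2\le3\cdot2^{d+2}\varepsilon\int\mathbb E'D_{j,w}^2\,dP(w).$$
Take expectations and sum over $j$. Martingale differences are orthogonal, so
$$\operatorname{Var}\bar\Psi\le3\cdot2^{d+2}\varepsilon\int\operatorname{Var}\Psi_w\,dP(w)=O(b^2\varepsilon).\qquad∎$$

## Appendix C: Proof of Theorem 3.3

The law consists of widely separated uniform blocks, a device also used against the KL estimator in [5]. Label the values of $J$ by $1,2,\dots$ so that their probabilities satisfy $p_1\ge p_2\ge\dots>0$. Since $H(J)=\infty$, we can choose integers $m_j>j$, and then numbers $s_j>0$, with
$$\sum_{j<i\le m_j}p_i\log\frac1{p_i}\ge j,\qquad s_j\le\frac{p_{m_j}}{64},\qquad s_{j+1}\le\frac{s_j}2.$$
Let $U_1,U_2,U_3$ be uniform on $(0,1)$, independent of each other and of $J$. Set
$$X=4^J+U_1,\qquad Y=4^J+U_2,\qquad Z=s_J(1+U_3).$$
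For each variable, different values of $J$ give disjoint ranges. So properties 1 and 2 hold. By (3), property 3 will follow from $\mathbb EL(W_1,\rho_1)\to\infty$.

**Step 1: $L$ is nonnegative.** Fix $r>0$ and a point $w=(x,y,z)$ in the block $J=i$. Let $\alpha_l,\beta_l,\gamma_l$ be the probabilities, given $J=l$, that $|X-x|$, $|Y-y|$, $|Z-z|$ respectively are at most $r$.

The numbers $t_l=|4^l-4^i|$ are distinct multiples of 4. Given $J=l$, both $|X-x|$ and $|Y-y|$ are within 1 of $t_l$. So $\alpha_l$ and $\beta_l$ are both nonincreasing functions of $t_l$. With all masses evaluated at $(w,r)$, it follows that
$$P_{XYZ}P_Z-P_{XZ}P_{YZ}=\frac12\sum_{l,l'}p_l\gamma_l\,p_{l'}\gamma_{l'}(\alpha_l-\alpha_{l'})(\beta_l-\beta_{l'})\ge0.$$
Thus $L\ge0$. If $r\le1$, then $\alpha_l=\beta_l=0$ for $l\ne i$, and so
$$L(w,r)=\log\frac{P_Z(w,r)}{p_i\gamma_i}\ge\log\frac{P_Z(w,r)}{p_i}.$$

**Step 2: $L$ is large on many blocks.** Put $\delta=k/n$. For large $n$ we have $k\ge8$, and there is a largest index $j$ with $16s_j>\delta$. This index tends to infinity with $n$. Let $A=\{j+1,\dots,m_j\}$ and $q=\sum_{i\in A}p_i$. Every $i\in A$ has $2s_i\le\delta/8$ and $p_i\ge64s_j>4\delta$.

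Condition on $W_1=w$ in a block $i\in A$.

- The density of $X$ is at most 1, so the expected number of other points in $B(w,\delta/8)$ is at most $k/4$. By Markov's inequality, $\rho_1\le\delta/8$ with probability at most $1/4$.
- Block $i$ has diameter 1, and the number of other points in it is binomial with mean at least $2k$. By Chebyshev's inequality, $\rho_1>1$ with probability at most $2/k\le1/4$.

So $\delta/8<\rho_1\le1$ with probability at least $1/2$. On this event $P_Z(w,\rho_1)\ge q$, because $0<Z<\delta/8$ on all the blocks in $A$. Step 1 now gives
$$\mathbb EL(W_1,\rho_1)\ge\frac12\sum_{i\in A}p_i\log\frac q{p_i}\ge\frac{j+q\log q}2\ge\frac{j-1}2\to\infty.\qquad∎$$

## Appendix D: Auxiliary Lemmas

The first lemma is a ratio bound for an empirical distribution function, of the kind studied by Wellner [16]. Its proof uses two classical facts.

- *Rényi's representation* [17]. If $U_{(1)}<\dots<U_{(n-1)}$ are the order statistics of $n-1$ independent uniforms on $(0,1)$, then $-\log U_{(j)}=\sum_{l=j}^{n-1}e_l/l$ for all $j$, where the $e_l$ are independent standard exponentials.
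- *Doob's inequality.* A finite martingale satisfies $\mathbb E\max_jM_j^2\le4\max_j\mathbb EM_j^2$.

**Lemma D.1.** *Let $R_1,\dots,R_{n-1}$ be independent with an arbitrary common distribution function $F$. Let $N(r)=\#\{j:R_j\le r\}$ and $1\le k<n$. Then*
$$\Delta=\sup_{r:\,N(r)\ge k}\ \max_{\phi\in\{\psi,\log\}}\big|\phi(N(r))-\psi(n)-\log F(r)\big|$$
*satisfies $\|\Delta\|_{L^2}\le4/\sqrt k$.*

*Proof.* By the quantile transform we may take $N(r)=\#\{j:U_j\le F(r)\}$, with $U_j$ independent uniforms. Put $U_{(n)}=1$. Since $\psi(l+1)-\psi(l)=1/l$, Rényi's representation gives
$$M_j:=\log U_{(j)}+\psi(n)-\psi(j)=\sum_{l=j}^{n-1}\frac{1-e_l}{l}.$$
Read from $j=n$ down to $j=k$, this is a martingale. So $M=\max_{k\le j\le n}|M_j|$ satisfies $\mathbb EM^2\le4\sum_{l\ge k}l^{-2}\le8/k$.

If $N(r)=j\ge k$, then $U_{(j)}\le F(r)\le U_{(j+1)}$, and hence
$$\psi(j)-M\le\psi(n)+\log F(r)\le\psi(j+1)+M.$$
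Both $\psi(j)$ and $\log j=\int_j^{j+1}\psi$ lie in $[\psi(j),\psi(j+1)]$, an interval of length $1/j$. Therefore $\Delta\le M+1/k$, and $\|\Delta\|_{L^2}\le(\sqrt8+1)/\sqrt k$. ∎

The next lemma is Besicovitch's classical theorem for cubes; see [18, Ch. 10]. We include a proof for completeness. It rests on the following property, which is checked one coordinate at a time. If $u$ and $w$ lie in the same closed orthant with vertex $v$, then
$$\|u-w\|\le\max\{\|u-v\|,\|w-v\|\}.\tag{6}$$

**Lemma D.2.** *Let $\mu$ and $\nu$ be finite Borel measures on $\mathbb R^d$.*

1. *For $t>0$, $\ \mu\{w:\nu(B(w,r))>t\,\mu(B(w,r))\text{ for some }r>0\}\le2^d\nu(\mathbb R^d)/t$.*
2. *If $d\nu=g\,d\mu$, then $\nu(B(w,r))/\mu(B(w,r))\to g(w)$ as $r\downarrow0$, for $\mu$-almost every $w$.*

*Proof.* By right-continuity, rational radii suffice in part 1. By monotone convergence, we may then restrict $r$ to a finite set and $w$ to a bounded set. Call the resulting set $E$, and give each $w\in E$ a radius $r_w$ for which the inequality holds.

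Repeatedly choose a ball $B(w,r_w)$ of largest radius among those whose center is not yet covered. Any two chosen centers are farther apart than both of their radii. So the process stops, with finitely many balls $B_i$ covering $E$. By (6), the chosen balls containing a point $v$ have at most one center in each orthant at $v$. Hence
$$\mu(E)\le\sum_i\mu(B_i)\le\frac1t\sum_i\nu(B_i)\le\frac{2^d\nu(\mathbb R^d)}t.$$

For part 2, let $g_0$ be continuous with compact support. Its $\mu$-averages over $B(w,r)$ tend to $g_0(w)$ on the support of $\mu$. So the upper limit of the error for $g$ is at most $|g-g_0|(w)$ plus the supremum of the averages of $|g-g_0|$. By Markov's inequality and part 1, this exceeds $2t$ on a set of measure at most $(1+2^d)\|g-g_0\|_{L^1(\mu)}/t$. Such $g_0$ are dense in $L^1(\mu)$, which proves the claim. ∎

The last lemma is an analogue for balls of Chung's maximal lemma for the Shannon–McMillan–Breiman theorem [19]. Versions with Lebesgue measure in place of $Q$ are used in [3] and [5].

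**Lemma D.3.** *Let $P$ and $Q$ be probability measures on $\mathbb R^d$ with $dP=g\,dQ$ and $\log g\in L^1(P)$. Put $g_r(w)=P(B(w,r))/Q(B(w,r))$. Then $\log g_r\to\log g$ $P$-almost surely as $r\downarrow0$, and $\sup_{r>0}|\log g_r|\in L^1(P)$.*

*Proof.* Convergence follows from Lemma D.2(2), since $P\ll Q$ and $g>0$ $P$-almost surely. For $t>0$, apply Lemma D.2(1) with the two measures in each order:
$$P\{\inf_rg_r<e^{-t}\}\le2^de^{-t},$$
$$P\{\sup_rg_r>e^{2t}\}\le P\{g>e^t\}+e^t\,Q\{\sup_rg_r>e^{2t}\}\le P\{\log g>t\}+2^de^{-t}.$$
Both bounds are integrable over $t>0$. ∎
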